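\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\medskip\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Kinf}{\mathrm{KL}_{\inf}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\bf Heavy-tailed bandits without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logarithmic regret in the stochastic bandit problem is usually derived from exponential concentration inequalities, which rest on independence or strong forms of mixing. We show that pairwise independence of the rewards across rounds is enough, even if they only have moments of order $1+\epsilon$. A randomized strategy then satisfies the regret bounds known for independent rewards, up to a constant factor. Summable pairwise correlations multiply the bound by the correlation time, which need not be known, and this factor is unavoidable. Under four-wise independence, or strong mixing at a polynomial rate faster than $1/k$, we also attain the exact asymptotic constant of the independent case. Randomization is essential: under independence of any fixed order, every deterministic strategy can be forced to have polynomial regret.
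\end{abstract}

\section{Introduction}

We study the multi-armed bandit problem of Robbins \cite{Rob52} with dependent rewards. Each arm $i\in\{1,\dots,K\}$ carries a sequence of random variables $X_{i,1},X_{i,2},\dots$ with a common mean $\mu_i$. In round $t$ an agent selects an arm $I_t$ and observes $X_{I_t,t}$. The rewards do not react to the agent, whose internal randomization is independent of them. With $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, the \emph{regret} after $n$ rounds is
\[
R_n=n\mu^*-\sum_{t=1}^n\E\,\mu_{I_t}~.
\]
Throughout, the only condition on the tails is that, for known $\epsilon\in(0,1]$ and $u>0$,
\begin{equation}\label{eq:moment}
\E|X_{i,t}|^{1+\epsilon}\le u\qquad\text{for all $i$ and $t$.}
\end{equation}

For i.i.d.\ rewards, Bubeck, Cesa-Bianchi and Lugosi \cite{BCL13} proved that the optimal regret under \eqref{eq:moment} has order $\sum_{i:\Delta_i>0}(u/\Delta_i)^{1/\epsilon}\log n$. Agrawal, Juneja and Koolen \cite{AJK21} later attained the exact constant in the asymptotic lower bound of \cite{LR85,BK96}. Both works build confidence bounds whose probability of failure is exponentially small in the number of observations. In \cite{BCL13} it is asked whether comparable regret bounds hold for dependent reward processes.

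The closest earlier results concern forms of dependence that preserve exponential concentration. Tekin and Liu \cite{TL12} and Liu, Liu and Zhao \cite{LLZ13} treat finite Markov chains. Gr\"unew\"alder and Khaleghi \cite{GK19} and Zadorozhnyi, Blanchard and Carpentier \cite{ZBC19} treat bounded rewards under $\phi$-mixing and related conditions. Their logarithmic bounds use prior knowledge of the speed of mixing. Heavy-tailed martingale noise can be handled when its conditional moments are bounded, see for example \cite{SYKL18}. One may also regard the movements of the conditional means as corruptions \cite{GKT19,ZS21}, but the total corruption is then typically linear in $n$.

In this paper we show that exponential concentration of the rewards is not needed. Suppose only that the rewards of each arm are \emph{pairwise} independent. The parities of about $\log_2 n$ fair bits give $n$ such rewards, and they are all zero with probability of order $1/n$. So no estimator of the mean has exponential confidence, and the past may determine almost all of the future. Nevertheless, when the best arm is unique, our strategy satisfies
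\[
R_n\le C\sum_{i:\Delta_i>0}\Big(\frac{u}{\Delta_i}\Big)^{1/\epsilon}\log n~,
\]
where $C$ depends only on $\epsilon$. More generally, suppose that dependence inflates variances of sums by a factor of at most $\tau$. Then the same strategy satisfies this bound multiplied by $\tau$ (Theorem~\ref{th:main}), and no strategy does better in order (Theorem~\ref{th:lower}). If averages of bounded functions concentrate at a polynomial rate slightly better than Chebyshev's, a second strategy attains the optimal constant of \cite{AJK21} (Theorem~\ref{th:exact}). Neither strategy is given any information on the dependence, and different arms may depend on each other arbitrarily.

We also show that logarithmic regret becomes impossible after any one of three changes (Theorem~\ref{th:imp}): restricting to deterministic strategies, indexing the rewards by pulls instead of rounds, or replacing pairwise independence by absence of correlation.

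Our strategy is a form of successive elimination \cite{EMM06} that keeps testing discarded arms at random times. Such tests were used against adversarial rewards by Bubeck and Slivkins \cite{BS12} and, in sequential form, by Auer and Chiang \cite{AC16}. Randomized epochs that allow an arm to recover appear in \cite{GKT19}. The main new ingredient is a test whose average cost is that of a constant-confidence estimate, which rarely raises a false alarm, and whose power depends on the rewards only through their averages over a whole epoch.

We first analyze the strategy on an arbitrary fixed table of rewards, and then apply the result under each dependence assumption.

\section{Elimination strategies with sentinels}\label{sec:main}

Consider rewards with finite variance. By Chebyshev's inequality, the average of an arm over an epoch of $L$ rounds is off by $\Delta$ with probability $O(1/(L\Delta^2))$. If the agent recovers from such an accident within $O(L)$ rounds, the expected loss is $O(1/\Delta)$ per epoch, and there are $O(\log n)$ epochs of geometrically growing length. Sampling at random times estimates the average of an epoch with exponential confidence, whatever the rewards are. However, doing this afresh in each epoch would cost $\log^2 n$. We need to recover quickly while pulling a discarded arm only $O(1/\Delta^2)$ times per epoch.

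In all definitions and proofs we rescale so that $u=1$, and hence $\mu_i\in[-1,1]$. The horizon $n\ge3$ is known. The letters $C,c$ denote positive constants that depend only on $\epsilon$. For $\gamma\in(0,1]$ let
\[
N_\gamma=\gamma^{-(1+\epsilon)/\epsilon},\qquad \psi_\gamma(x)=x\,\one_{\{|x|\le\gamma N_\gamma\}}~.
\]
If $X$ has mean $\mu$ and $\E|X|^{1+\epsilon}\le1$, then
\begin{equation}\label{eq:trunc}
|\E\psi_\gamma(X)-\mu|\le\gamma,\qquad \E\psi_\gamma(X)^2\le\gamma^2N_\gamma,\qquad \E\psi_\gamma(X)^4\le\gamma^4N_\gamma^3~.
\end{equation}
A \emph{scale} is an element of $\{1,\frac12,\frac14,\dots\}$. An interval $I$ of rounds is \emph{$\gamma$-typical} for arm $i$ if
\[
\Big|\frac1{|I|}\sum_{t\in I}\psi_\gamma(X_{i,t})-\mu_i\Big|\le2\gamma
\qquad\text{and}\qquad
\frac1{|I|}\sum_{t\in I}\psi_\gamma(X_{i,t})^2\le2\gamma^2N_\gamma~.
\]
Let $\rho$ be the least power of two with $\rho\ge2N_{1/32}$. Put $a=4\rho$, so that $a\ge8192$, and $\Lambda=a^3\log n$. Time is divided into consecutive epochs of lengths $L_m=\rho^{m-1}L_1$, where $L_1$ is the least power of two with $L_1\ge2K\Lambda$. We write $e_{i,m}$ for the largest scale at which epoch $m$ is not typical for arm $i$, with $e_{i,m}=0$ if there is none.

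Until Section~\ref{sec:pair}, the rewards and the numbers $\mu_i$ are fixed, and probabilities refer to the agent's randomization only. The strategy uses two procedures. Each concerns one arm during one epoch, so we drop the indices $i$ and $m$ while describing them.

\paragraph{Measurement.}
A measurement with budget $s\in[\Lambda,L]$ pulls the arm in each round independently with probability $s/L$. Its \emph{resolution} $r$ is the smallest scale with $\Lambda N_r\le s$. For each scale $\gamma\ge r$, let $Y_\gamma$ be the sum of $\psi_\gamma$ over the observed rewards, divided by $s$. The estimate $\hmu$ is the midpoint of
\[
[-1,1]\cap\bigcap_{\gamma'\ge\gamma}\,[Y_{\gamma'}-3\gamma',\,Y_{\gamma'}+3\gamma']
\]
for the smallest scale $\gamma\ge r$ that makes this set nonempty, and $\hmu=0$ if there is none. This is Lepski's method \cite{Lep90} applied to truncated means.

\begin{lemma}\label{lem:measure}
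With probability at least $1-4\exp(-\Lambda/5)$ we have $|\hmu-\mu|\le12e+6r$.
\end{lemma}
\begin{proof}
If $e=1$ the claim is trivial. Otherwise the epoch is typical at each scale $\gamma\ge\gamma_0=\max(2e,r)$. For such $\gamma$, the variable $Y_\gamma-\E Y_\gamma$ is a sum of independent terms bounded by $\gamma N_\gamma/s$, with total variance at most $2\gamma^2N_\gamma/s$. Bernstein's inequality gives $\P(|Y_\gamma-\mu|>3\gamma)\le2\exp(-s/(5N_\gamma))$. These bounds sum to at most $4\exp(-\Lambda/5)$. Outside these events $\mu$ lies in all the intervals with $\gamma\ge\gamma_0$. Then $\hmu$ lies in the interval of scale $\gamma_0$, so $|\hmu-\mu|\le6\gamma_0$.
\end{proof}

\paragraph{Sentinel.}
A sentinel guards a claim of the form $\mu\le b$. Its parameters are $b$ and a scale $g$ such that $s=\Lambda N_g\le L$. It runs one walk for each scale $\gamma\ge g$, as follows.

Let $D=D_\gamma$ be the largest power of two with $D^3N_\gamma\le s$. Split the epoch into $D$ windows of length $w=L/D$ and set $Z_0=D$. In window $k$, pull the arm in each round independently with probability
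\[
p_k=\frac{aN_\gamma}{w\min(Z_{k-1},D)}~.
\]
Let $Y_k$ be the sum of $\psi_\gamma$ over these observations, divided by $wp_k$, and set
\[
Z_k=Z_{k-1}+\frac{b+3\gamma-Y_k}{\gamma}~.
\]
The walk stops once $Z_k\le128$. As in log-barrier methods \cite{WL18}, the reciprocal of the sampling rate moves linearly with importance-weighted rewards.

Let $Z^*$ be the lowest value reached by any of the walks, replaced by $128$ if it is smaller. At the end of the epoch the sentinel raises an \emph{alarm} with probability $(128/Z^*)^3$.

Note that $D_\gamma\ge D_g\ge\Lambda^{1/3}/2\ge a/2$. Each value of $D_\gamma$ occurs for at most two scales, so
\begin{equation}\label{eq:sums}
\sum_{\gamma\ge g}D_\gamma^{-j}\le4D_g^{-j}\qquad(j=1,2,3).
\end{equation}
The rates of the walk at scale $\gamma$ satisfy
\begin{equation}\label{eq:rate}
p_k\le\frac{as}{LD_\gamma^2Z^*}~.
\end{equation}
In particular the rates of all the walks add up to at most $s/L$.

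\begin{lemma}\label{lem:sentinel}
A sentinel has the following properties.
\begin{enumerate}
\item[(i)] Its expected number of pulls is at most $as\,\P(\text{\rm alarm})$.
\item[(ii)] If $\mu\ge b+7\gamma$ for some scale $\gamma\ge g$ at which the epoch is typical, then $\P(\text{\rm alarm})\ge1-2/a$.
\item[(iii)] If $\mu\le b$ and every window of every walk is typical at the scale of that walk, then $\P(\text{\rm alarm})\le C/\Lambda$.
\end{enumerate}
\end{lemma}
Part (ii) asks nothing of the individual windows. This matters because short intervals are more likely to be atypical, and a missed alarm is far more expensive than a false one.

\begin{proof}
By \eqref{eq:sums}, \eqref{eq:rate} and $Z^*\le D_g$, the sum of all rates over the epoch is at most $4as/(Z^*)^3$. This gives (i).

Now fix a walk. Let $\bar\psi_k$ and $\gamma^2N_\gamma q_k$ be the averages of $\psi_\gamma$ and $\psi_\gamma^2$ over window $k$. Until the walk stops,
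\[
Z_k=Z_{k-1}+\frac{b+3\gamma-\bar\psi_k}{\gamma}+\zeta_k~.
\]
Given the past, $\zeta_k$ is a sum of independent centered terms bounded by $\min(Z_{k-1},D)/a$, with total variance at most $q_k\min(Z_{k-1},D)/a$. Set $\zeta_k=0$ after stopping.

In case (ii) the drifts of the $D$ windows add up to at most $-2D$, and $\sum_kq_k\le2D$. If the walk never stops, then $\sum_k\zeta_k>D$. This sum has mean zero and variance at most $2D^2/a$, so Chebyshev's inequality proves (ii).

In case (iii) every drift is at least $1$ and $q_k\le2$. We claim that $h(Z_k)$ is a supermartingale, where $h(z)=\max(z,128)^{-4}$. Condition on the past, with $Z_{k-1}=z>128$, and put $y=\zeta_k/(z+1)$. Then $Z_k\ge(z+1)(1+y)$. The terms of $y$ are bounded by $1/a$, and $\E y^2\le2/(az)$. Bennett's inequality yields
\[
\P(y<-1/2)\le(11/z)^{a/2}\le z^{-5}~.
\]
For $y\ge-1/2$ we have $(1+y)^{-4}\le1-4y+640y^2$, and this quadratic is positive everywhere. Hence
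\[
\E\,h(Z_k)\le(z+1)^{-4}\Big(1+\frac{1280}{az}\Big)+z^{-5}\le z^{-4}\Big[\Big(1+\frac1z\Big)^{-3}+\frac1z\Big]\le z^{-4}~,
\]
as claimed. By the maximal inequality, $Z^*_\gamma=\max(128,\min_kZ_k)$ satisfies $\P(Z^*_\gamma\le z)\le(z/D)^4$. Integrating gives $\E(Z^*_\gamma)^{-3}\le4D^{-3}$. Summing over the walks with \eqref{eq:sums} proves (iii).
\end{proof}

The strategy is defined in Figure~\ref{fig:1}.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Guarded elimination:}

\medskip
In each epoch an arm is \emph{active}, \emph{dormant} or \emph{audited}. At first all arms are active. An arm that is not active has a label $(d_i,b_i,g_i)$, and we write $s_i=\Lambda N_{g_i}$.

\medskip
During epoch $m$, with active set $A_m$:
\begin{itemize}
\item measure each active arm with budget $L_m/(2|A_m|)$;
\item measure each audited arm with budget $s_i$;
\item run a sentinel with parameters $(b_i,g_i)$ on each dormant arm.
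\end{itemize}
Each round is given to at most one measurement or walk, with the probabilities they request. With the remaining probability, pull a uniformly random active arm.

\medskip
At the end of the epoch let $M_m=\max_{i\in A_m}\hmu_i$.
\begin{itemize}
\item If arm $i$ was measured with resolution $r$ and $M_m-\hmu_i<50r$, it is active next.
\item Any other measured arm is dormant next, with the new label
\[
d_i=M_m-\hmu_i,\qquad b_i=\hmu_i+d_i/4,\qquad g_i=\text{largest scale}\le d_i/1000~.
\]
\item An arm that was dormant keeps its label. It is audited next if its sentinel raised an alarm or if $M_m<b_i+d_i/4$. Otherwise it stays dormant.
\end{itemize}
\end{minipage}}
\caption{The guarded elimination policy.}\label{fig:1}
\end{figure}

We check that it is well defined. An active arm attaining $M_m$ stays active, so $A_m$ is never empty. A label created from a measurement of resolution $r$ has $g_i>r/40$, hence $g_i\ge r/32$. So $s_i$ is at most $\rho/2$ times the budget of that measurement. By induction on $m$,
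\begin{equation}\label{eq:capacity}
\sum_{i\notin A_m}s_i\le L_m/2~,
\end{equation}
because the sum for epoch $m+1$ is at most $(\rho/2)(L_m/2+L_m/2)$. Thus the requested probabilities add up to at most one. Given the history before the epoch, each measurement and each walk has the law it would have if run alone. The two lemmas use only these marginal laws.

To state the performance bound, fix $\Delta\in(0,2]$, let $\bar m$ be the epoch containing round $n$, and define
\begin{gather*}
H=\sum_{i=1}^K(\Delta_i\vee\Delta)^{-1/\epsilon},\qquad
\Phi_1=\sum_{i=1}^K\sum_{m\le\bar m}L_m\,e_{i,m}\one_{\{e_{i,m}\ge c_0(\Delta_i\vee\Delta)\}},\\
\Phi_2=\Lambda\sum_{i:\Delta_i\ge\Delta}\Delta_i^{-1/\epsilon}\sum_{m\le\bar m}\sum_g\chi_{i,m}(g)~.
\end{gather*}
Here $c_0>0$ is an absolute constant fixed in the proof below. The last sum runs over the at most two scales $g\in[\Delta_i/2500,\Delta_i/800]$. We set $\chi_{i,m}(g)=1$ if $\Lambda N_g\le L_m$ and a sentinel with parameter $g$ in epoch $m$ would have a window that is not typical for arm $i$ at the scale of its walk. Otherwise $\chi_{i,m}(g)=0$. Neither $\Phi_1$ nor $\Phi_2$ depends on the agent's randomization.

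\begin{proposition}\label{prop:table}
For every table of rewards and all $\mu_1,\dots,\mu_K\in[-1,1]$, guarded elimination satisfies
\[
\E\sum_{t=1}^n\Delta_{I_t}\one_{\{\Delta_{I_t}\ge\Delta\}}\le C\,(H\log n+\Phi_1+\Phi_2)~.
\]
\end{proposition}
\begin{proof}
Since $K\le CH$, we have $L_1\le CH\log n$ and may assume $n>L_1$. Then $\bar m\le3\log n$ and $L_{\bar m}\le\rho n$. We let the strategy complete epoch $\bar m$, which can only increase the regret. Sums over epochs run up to $\bar m$.

\step{First step.}
We control the errors in the estimates and in the labels. Let $\tilde e_{i,m}=1$ if arm $i$ is measured in epoch $m$ and the conclusion of Lemma~\ref{lem:measure} fails, an event of probability at most $1/L_m$. Otherwise let $\tilde e_{i,m}=e_{i,m}$. Define
\[
O_{i,m}=\begin{cases}\mu_i-b_i&\text{if $i$ is dormant in epoch $m$ and $\mu_i-b_i\ge7g_i$,}\\0&\text{otherwise.}\end{cases}
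\]
If a label is created at the end of epoch $m$, then $d_i/4\ge6r$, so $O_{i,m+1}\le12\tilde e_{i,m}$. Suppose instead that $i$ is dormant in epoch $m$. Then $O_{i,m+1}\le O_{i,m}$, and $O_{i,m+1}=0$ after an alarm. If $O_{i,m}>14e_{i,m}$, then $\gamma=\max(g_i,2e_{i,m})$ satisfies $7\gamma\le O_{i,m}\le2$, and Lemma~\ref{lem:sentinel}(ii) applies. Thus, for any nondecreasing $f$ with $f(0)=0$,
\[
\E f(O_{i,m+1})\le\E f(14\tilde e_{i,m})+\frac2a\,\E f(O_{i,m})~.
\]
Put $\xi_{i,m}=\max(14\tilde e_{i,m},O_{i,m})$. Since $2\rho/a=1/2$ and $O_{i,1}=0$, multiplying by $L_{m+1}$ and summing gives
\begin{equation}\label{eq:xi}
\sum_mL_m\,\E f(\xi_{i,m})\le(2\rho+1)\sum_m\big(L_mf(14e_{i,m})+f(14)\big)~.
\end{equation}
Let $E_m=\max_i\xi_{i,m}\one_{\{\xi_{i,m}\ge\Delta_i/20\}}$. In epoch $m$ we then have
\begin{align}
|\hmu_i-\mu_i|&\le\Delta_i/20+E_m+6r&&\text{if $i$ is measured with resolution $r$,}\label{eq:est}\\
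\mu_i-b_i&\le\Delta_i/20+E_m+7g_i&&\text{if $i$ is dormant.}\label{eq:label}
\end{align}

\step{Second step.}
We show that only recent errors can make a bad arm active. Let $r_m$ be the resolution for the active arms in epoch $m$, and put
\[
F_m=E_m+6r_m,\qquad U_m=\mu^*-M_m,\qquad G_m=\max_{i\in A_m}\Delta_i~,
\]
with $F_m=0$ for $m\le0$. By \eqref{eq:est}, an active arm $j$ attaining $M_m$ has $0.95\Delta_j\le U_m+F_m$. It is still active in epoch $m+1$. Therefore
\begin{equation}\label{eq:U}
U_m\ge-F_m\qquad\text{and}\qquad U_{m+1}\le2(U_m+F_m)+F_{m+1}~.
\end{equation}
Fix an optimal arm. If it is active in epoch $l$, or is audited in epoch $l$ and then becomes dormant, \eqref{eq:est} gives $U_l\le F_l$. If it is dormant in epoch $l$ and stays so, then $M_l\ge b_i+250g_i$, and \eqref{eq:label} gives $U_l\le F_l$ again. The other transitions lead from dormant to audited and from audited to active. Hence $U_l\le F_l$ for $l=1$ and for at least one of any three consecutive epochs. With \eqref{eq:U}, this bounds $|U_m|$ by an absolute constant times $F_{m-2}+F_{m-1}+F_m$.

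Now let $i\in A_{m+1}$. If $i\in A_m$, then \eqref{eq:est} gives $0.95\Delta_i\le U_m+10F_m$. Otherwise $i$ was audited in epoch $m$, with resolution $g_i$, and
\[
0.95\Delta_i\le U_m+E_m+56g_i~.
\]
In this case $i$ was dormant in epoch $m-1$. So $M_{m-2}\ge b_i+250g_i$, whether or not its label was new at that point. By \eqref{eq:label},
\[
243g_i\le1.05\Delta_i-U_{m-2}+E_{m-1}~.
\]
Eliminating $g_i$ gives $\Delta_i\le2(|U_m|+|U_{m-2}|+E_m+E_{m-1})$. Consequently there is an absolute constant $C_0\ge10$ such that $V_m=C_0\max_{m-4\le l\le m}F_l$ satisfies
\begin{equation}\label{eq:V}
G_{m+1}\le V_m\qquad\text{and}\qquad|U_m|+E_m\le V_m/20~.
\end{equation}

\step{Third step.}
Let $\phi(x)=x\one_{\{x\ge\Delta\}}$ and $S=\sum_mL_m\phi(V_m)$. By \eqref{eq:V}, the pulls of active arms contribute at most
\begin{equation}\label{eq:active}
\sum_mL_m\phi(G_m)\le2L_1+\rho S
\end{equation}
to the sum in the proposition. We prove that
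\begin{equation}\label{eq:S}
\E S\le C(H\log n+\Phi_1)~.
\end{equation}
The definition of $V_m$ gives
\[
S\le2\rho^4\sum_mL_m\phi(2C_0E_m)+2\rho^4\sum_mL_m\phi(12C_0r_m)~.
\]
For the first sum, apply \eqref{eq:xi} to each arm with $f(x)=x\one_{\{2C_0x\ge\Delta_i\vee\Delta\}}$. Taking $c_0=1/(28C_0)$, its expectation is at most $C(\Phi_1+K\log n)$.

In the second sum, consider first the epochs with $12C_0r_m\le G_m/(4\rho^5)$. Since $\phi(\lambda x)\le\lambda\phi(x)$ for $\lambda\le1$, they contribute at most $L_1+S/2$ to the bound on $S$, by \eqref{eq:active}. In every other epoch all active arms have gaps at most $Cr_m$. The minimality of $r_m$ then gives
\[
L_m<2|A_m|\Lambda N_{r_m/2}\le C\Lambda N_{r_m}\,\#\{i:\Delta_i\le Cr_m\}~.
\]
The lengths $L_m$ grow geometrically. Grouping these epochs by the value $\gamma$ of $r_m$, their contribution is therefore at most
\[
C\Lambda\sum_{\gamma\ge c\Delta}\gamma^{-1/\epsilon}\,\#\{i:\Delta_i\le C\gamma\}\le C\Lambda H~.
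\]
Moving $S/2$ to the left proves \eqref{eq:S}.

\step{Fourth step.}
It remains to treat audits and sentinels. Whenever an audit of an arm with $\Delta_i\ge\Delta$ is ordered at the end of an epoch $m\le\bar m$, charge $\Delta_is_i$. An audit makes $s_i$ pulls on average, and every alarm orders an audit. By Lemma~\ref{lem:sentinel}(i), it suffices to bound the expected total charge.

Consider an order issued at the end of epoch $m$, for a label created at the end of epoch $l<m$. Each label gives rise to at most one order. By \eqref{eq:capacity}, the orders with $\Delta_i\le V_l$ have total charge at most $\rho S$, and those with $\Delta_i\le V_m$ have total charge at most $S$.

For any other order, \eqref{eq:V} bounds both $|U_l|+E_l$ and $|U_m|$ by $\Delta_i/20$. The measurement in epoch $l$ had $6r\le0.12d_i$. By \eqref{eq:est}, both $|d_i-\Delta_i|$ and $|\hmu_i-\mu_i|$ are at most $0.1\Delta_i+0.12d_i$. It follows that
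\[
0.8\Delta_i\le d_i\le1.25\Delta_i,\qquad\mu_i\le b_i,\qquad M_m\ge M_l-0.1\Delta_i\ge b_i+d_i/4~.
\]
So the order was caused by an alarm of a sentinel with $\mu_i\le b_i$ and $g_i\in[\Delta_i/2500,\Delta_i/800]$. These two conditions are determined before epoch $m$ starts. When they hold, Lemma~\ref{lem:sentinel}(iii) bounds the conditional probability of an alarm by $C/\Lambda+\chi_{i,m}(g_i)$, and the charge is at most $C\Lambda\Delta_i^{-1/\epsilon}$. The expected total charge of these orders is thus at most $C(H\bar m+\Phi_2)$. Together with \eqref{eq:active} and \eqref{eq:S}, this completes the proof.
\end{proof}

\subsection{Pairwise independence and summable correlations}\label{sec:pair}

We now return to random rewards. Our first assumption involves only the joint laws of pairs of rewards of the same arm.

\begin{assumption}\label{ass:pair}
There is $\tau\ge1$ such that for every arm $i$, interval $I$ and bounded measurable $f$,
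\[
\Var\Big(\sum_{t\in I}f(X_{i,t})\Big)\le\tau\sum_{t\in I}\Var f(X_{i,t})~.
\]
\end{assumption}
Pairwise independence gives $\tau=1$. If the maximal correlation between $X_{i,t}$ and $X_{i,t+k}$ is at most $\varrho_k$, one may take $\tau=1+2\sum_{k\ge1}\varrho_k$. This covers functions of stationary Markov chains with an absolute spectral gap, and functions of stationary Gaussian sequences with absolutely summable correlations.

\begin{theorem}\label{th:main}
Under \eqref{eq:moment} and Assumption~\ref{ass:pair}, guarded elimination satisfies, for every $\Delta>0$,
\begin{equation}\label{eq:general}
R_n\le n\max_{i:\Delta_i<\Delta}\Delta_i+C\tau\sum_{i=1}^K\Big(\frac{u}{\Delta_i\vee\Delta}\Big)^{1/\epsilon}\log n~.
\end{equation}
In particular $R_n\le C(un)^{\frac1{1+\epsilon}}(\tau K\log n)^{\frac{\epsilon}{1+\epsilon}}$. If the optimal arm is unique, then
\begin{equation}\label{eq:gap}
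R_n\le C\tau\sum_{i:\Delta_i>0}\Big(\frac u{\Delta_i}\Big)^{1/\epsilon}\log n~.
\end{equation}
\end{theorem}
For $\tau=1$ the last two inequalities are the bounds proved in \cite{BCL13} for i.i.d.\ rewards, up to the value of $C$.

\begin{proof}
We may assume $\Delta\le2$, since \eqref{eq:general} is trivial otherwise. Applying Chebyshev's inequality to $\psi_\gamma$ and $\psi_\gamma^2$ and using \eqref{eq:trunc}, we obtain
\[
\P(I\text{ is not $\gamma$-typical for arm }i)\le2\tau N_\gamma/|I|~.
\]
Hence
\[
\E\Phi_1\le2\tau\bar m\sum_i\sum_{\gamma\ge c_0(\Delta_i\vee\Delta)}\gamma^{-1/\epsilon}\le C\tau H\log n~.
\]
For $s=\Lambda N_g\le L_m$, a union bound over the windows, the inequality $D_\gamma^3N_\gamma\le s$ and \eqref{eq:sums} give
\[
\E\chi_{i,m}(g)\le\sum_{\gamma\ge g}\frac{2\tau D_\gamma^2N_\gamma}{L_m}\le\frac{16\tau s}{\Lambda^{1/3}L_m}~.
\]
Summing over the epochs with $L_m\ge s$ yields $\E\Phi_2\le C\tau H\Lambda^{2/3}$. Now \eqref{eq:general} follows from Proposition~\ref{prop:table}. For the other two bounds, take $\Delta=(\tau K\log n/n)^{\epsilon/(1+\epsilon)}$ and $\Delta=\min_{i:\Delta_i>0}\Delta_i$, respectively.
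\end{proof}

Under dependence, $R_n$ need not equal $n\mu^*-\E\sum_tX_{I_t,t}$. We show in Appendix~\ref{sec:reward} that for $\epsilon=1$ this second quantity also satisfies \eqref{eq:gap}.

For bounded $\tau$, the order of \eqref{eq:gap} is optimal by the lower bound in \cite{BCL13}. One might hope that a large $\tau$ only adds a term independent of $n$. The next result rules this out, even for an agent who observes all the arms.

\begin{theorem}\label{th:lower}
Let $K\ge2$, $\Delta\in(0,1/2]$, $\tau>1$ and $t_0=\frac12(\tau-1)(2\Delta)^{-(1+\epsilon)/\epsilon}$. For every strategy and every $n$, there are rewards satisfying \eqref{eq:moment} with $u=1$ and Assumption~\ref{ass:pair}, with $K-1$ gaps equal to $\Delta$, such that
\[
R_n\ge\frac{(\tau-1)(K-1)}{32\,(2\Delta)^{1/\epsilon}}\,\log\frac n{\lceil Kt_0\rceil}~.
\]
\end{theorem}
\begin{proof}
As in \cite{BCL13}, the rewards take the two values $0$ and $(2\Delta)^{-1/\epsilon}$. Call the second value a success, and let $\theta=\frac12(2\Delta)^{(1+\epsilon)/\epsilon}$. Draw the optimal arm $i^*$ uniformly and give it success probability $2\theta$ in every round. For each other arm draw, independently, a uniform sign $\sigma$ and an integer $T\ge0$ with $\P(T\ge t)=\min(1,t_0/t)$ for $t\ge1$. Its success probability in round $t$ is $\theta(1+\sigma\one_{\{t\le T\}})$. Given these probabilities, all rewards are independent.

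For fixed $i^*$ the means are $2\Delta$ and $\Delta$, and \eqref{eq:moment} holds. Every function of a reward is affine in the success indicator, so it suffices to check Assumption~\ref{ass:pair} for the indicators of a suboptimal arm. Their covariances over distinct rounds of $I$ add up to at most
\[
\theta^2\,\E\min(T,|I|)^2\le2\theta^2t_0|I|\le(\tau-1)\theta(1-\theta)|I|~,
\]
as required.

Reveal to the agent all success probabilities up to round $t$. The conditional law of $i^*$ is uniform on the arms whose probability has always been $2\theta$. For $t\ge Kt_0$, each suboptimal arm is one of these with probability $t_0/(2t)$. Therefore
\[
\P(I_t\ne i^*)\ge\frac12\Big(1-\Big(1-\frac{t_0}{2t}\Big)^{K-1}\Big)\ge\frac{(K-1)t_0}{8t}~.
\]
Multiply by $\Delta$, sum over $\lceil Kt_0\rceil\le t\le n$, and take the worst value of $i^*$.
\end{proof}

\subsection{The optimal constant}

For a law $\nu$ with $\E_\nu|X|^{1+\epsilon}\le u$ and a number $x$ with $|x|^{1+\epsilon}<u$, let
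\[
\Kinf(\nu,x)=\inf\big\{\mathrm{KL}(\nu,\nu'):\ \E_{\nu'}|X|^{1+\epsilon}\le u,\ \E_{\nu'}X\ge x\big\}~.
\]
Suppose that a strategy has subpolynomial regret on every i.i.d.\ problem satisfying \eqref{eq:moment}. Then on such a problem, with laws $\nu_i$ and $|\mu^*|^{1+\epsilon}<u$, it has $\liminf R_n/\log n\ge\sum_{i:\Delta_i>0}\Delta_i/\Kinf(\nu_i,\mu^*)$, see \cite{BK96,AJK21}. We attain this constant under the following condition.

\begin{assumption}\label{ass:poly}
Each $X_{i,t}$ has law $\nu_i$. There are $\delta,\kappa>0$ such that for every arm $i$, interval $I$, measurable $f$ with $|f|\le1$, and $x\in(0,1)$,
\[
\P\Big(\Big|\frac1{|I|}\sum_{t\in I}f(X_{i,t})-\E_{\nu_i}f\Big|>x\Big)\le\frac{\kappa}{x^\kappa|I|^{1+\delta}}~.
\]
\end{assumption}
This holds for four-wise independent rewards, by a fourth moment bound. By Yokoyama's moment inequality \cite{Yok80}, it also holds for stationary sequences whose strong mixing coefficients are $O(k^{-q})$ for some $q>1$.

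\begin{theorem}\label{th:exact}
There is a strategy, depending only on $n,K,\epsilon$ and $u$, with the following property. If the rewards satisfy \eqref{eq:moment} and Assumption~\ref{ass:poly}, the optimal arm is unique, and $|\mu^*|^{1+\epsilon}<u$, then
\[
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\Kinf(\nu_i,\mu^*)}~.
\]
\end{theorem}

We use the following duality formula \cite{AJG20,AJK21}. For $u=1$ and $|y|<1$, the number $\Kinf(\nu,y)$ is the maximum of $\E_\nu\log f$ over the functions
\begin{equation}\label{eq:dual}
f(z)=1-\lambda(z-y)-\lambda'(1-|z|^{1+\epsilon}),\qquad\lambda,\lambda'\ge0,
\end{equation}
that are nonnegative on the real line. List as $f_1,f_2,\dots$ all functions \eqref{eq:dual} with rational $\lambda,\lambda',y$ and $\inf f>0$. Allowing repetitions, we arrange that the parameters of $f_k$ are at most $k$ in absolute value. Let $y_k$ be the value of $y$ for $f_k$.

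The strategy is given in Figure~\ref{fig:2}. For the finitely many $n$ at which it is not well defined, play arbitrarily. The pattern of guessing, verifying and falling back on a safe policy is familiar from \cite{LS17}. Here the verification has to be spread over many time scales, because early rewards cannot be trusted up to the horizon however many of them are observed.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Staged verification:}

\medskip
Let $J=\lceil(\log n)^{1/4}\rceil$, $j_0=\lceil\sqrt J\rceil$, $\beta=\lceil n^{1/J}\rceil$, $t_j=\beta^j$ and $Q=\lceil\log n\rceil$. Let $\psi=\psi_\gamma$ with $\gamma=(\log n)^{-2}$.

\medskip
Run guarded elimination with horizon $t_{j_0}$, and let $\ell$ be its most pulled arm. From then on pull $\ell$, except as follows. In stage $j=j_0,\dots,J-1$:
\begin{enumerate}
\item Let $x_j$ be the average of $\psi(X_{\ell,t})$ over $t\in(t_j,2t_j]$.
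\item Divide $(2t_j,3t_j]$ into $KQ$ fixed windows of length $\lfloor t_j/(KQ)\rfloor$, ignoring the remainder, and assign $Q$ of them to each arm. Pull each arm $i\ne\ell$ at one uniformly random time in each of its windows, until it is \emph{cleared}. This happens once its observations $Y_1,Y_2,\dots$ in this stage satisfy
\[
\prod_l f_k(\psi(Y_l))\ge J^2\beta\qquad\text{for some $k\le J$ with $y_k\le x_j$.}
\]
\item If some arm $i\ne\ell$ is not cleared by round $3t_j$, switch for good to a new run of guarded elimination with horizon parameter $n$.
\end{enumerate}
\end{minipage}}
\caption{The staged verification policy.}\label{fig:2}
\end{figure}

\begin{proof}
Throughout, $n$ is large and implicit constants may depend on the problem. Let $i^*$ be the optimal arm and let $\Delta$ be the smallest positive gap.

\step{First step.}
Only finitely many scales enter $\Phi_1$ and $\Phi_2$. At each of them an interval $I$ is atypical with probability $O(|I|^{-1-\delta})$. So $\E\Phi_1=O(1)$, and the computation in Theorem~\ref{th:main} gives $\E\Phi_2=O((\log n)^{2/3})$. These bounds are uniform in the deterministic round at which guarded elimination is started. By Proposition~\ref{prop:table} with horizon $t_{j_0}$, the initial run has regret $O(\log t_{j_0})=o(\log n)$. Markov's inequality then gives
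\begin{equation}\label{eq:init}
t_{j_0}\P(\ell\ne i^*)=o(\log n)~.
\end{equation}

Fix $\eta\in(0,1)$ and write $k_i=\Kinf(\nu_i,\mu^*)$ for $i\ne i^*$. Each $k_i$ is finite, and we may assume it is positive. Some listed function $f^{(i)}$ has $y<\mu^*$ and
\begin{equation}\label{eq:approx}
\E_{\nu_i}\log f^{(i)}>(1-\eta)k_i~.
\end{equation}
Indeed, take a maximizer $f$ in \eqref{eq:dual} for $y=\mu^*$. It is nonconstant and nonnegative, so $\lambda'>0$. The function $(1-\eta/2)f+\eta/2$ has the same form, and it satisfies \eqref{eq:approx} by concavity. It is bounded below by a positive multiple of $1+|z|^{1+\epsilon}$. A small change in its parameters therefore changes its logarithm by a uniformly small amount, which gives $f^{(i)}$.

Call stage $j$ \emph{regular} if the following averages are within $1/\log n$ of their expectations, for every arm: that of $\psi$ over $(t_j,2t_j]$, and those of the functions $f_k\circ\psi$ with $k\le J$ and $\log f^{(i)}\circ\psi$ with $i\neq i^*$ over each window. Regularity depends only on the rewards. The number of these averages and the suprema of these functions are bounded by powers of $\log n$. Since $j_0\delta\to\infty$ and $\beta$ exceeds every such power, Assumption~\ref{ass:poly} gives
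\begin{equation}\label{eq:regular}
\P(\text{stage $j$ is not regular})\le(\log n)^{O(1)}\,t_j^{-1-\delta}\le1/t_{j+1}~.
\end{equation}

\step{Second step.}
We bound the regret before a switch when $\ell\ne i^*$. Condition on the rewards and on the history before a regular stage. Then $x_j\le\mu^*$. If $k\le J$ and $y_k\le\mu^*$, then \eqref{eq:trunc} gives $\E_{\nu_{i^*}}f_k\circ\psi\le1+J\gamma$. So the variables $f_k(\psi(Y_l))$ for arm $i^*$ are conditionally independent and positive, with means at most $1+2/\log n$. By the maximal inequality and a union bound over $k$, arm $i^*$ is cleared with probability at most
\[
J\,\frac{(1+2/\log n)^Q}{J^2\beta}\le\frac1{2\beta}~.
\]
Let $P_j$ be the probability that $\ell\ne i^*$ and no switch occurs up to and including stage $j$, with $P_{j_0-1}=\P(\ell\ne i^*)$. By \eqref{eq:regular},
\[
t_{j+1}P_j\le\tfrac12\,t_jP_{j-1}+1~.
\]
With \eqref{eq:init}, the regret in question is at most $6\sum_{j=j_0-1}^{J-1}t_{j+1}P_j=o(\log n)$.

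\step{Third step.}
Now let $\ell=i^*$ and $n_i=\lceil\log(J^2\beta)/((1-\eta)k_i)\rceil$. This number has order $(\log n)^{3/4}$, so $n_i\le Q$. In a regular stage $x_j=\mu^*+o(1)$, so $f^{(i)}$ may be used to clear arm $i$. Given the rewards, the variables $\log f^{(i)}(\psi(Y_l))$ are independent and bounded by $O(\log\log n)$. By regularity and dominated convergence, their means equal $\E_{\nu_i}\log f^{(i)}+o(1)$.

Combining Hoeffding's inequality with \eqref{eq:approx} and \eqref{eq:regular}, we find that outside an event of probability $o((\log n)^{-2})$, each arm $i\ne i^*$ is cleared within $n_i$ pulls in every stage. In any case it is tested at most $JQ$ times. Its expected number of test pulls is thus at most
\[
Jn_i+o(1)=\frac{(1+o(1))\log n}{(1-\eta)k_i}~.
\]

\step{Fourth step.}
By \eqref{eq:init} and the third step, a switch has probability $o(1)$. It may be correlated with later rewards, but Proposition~\ref{prop:table} holds for each table separately. Let $\Phi^{(j)}$ be the value of $\Phi_1+\Phi_2$ for a run started after round $3t_j$. The expected regret after switching is at most
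\[
CH\log n\cdot\P(\text{switch})+C\sum_j\E\Phi^{(j)}=o(\log n)+O\big(J(\log n)^{2/3}\big)=o(\log n)~.
\]
Adding the contributions and letting $\eta\to0$ proves the theorem.
\end{proof}

\subsection{Three impossibility results}

For i.i.d.\ rewards it does not matter whether the sequence of an arm advances in every round or only when the arm is pulled, and deterministic strategies are optimal. Both facts fail under dependence. The use of nonlinear functions in Assumption~\ref{ass:pair} also matters. If $|X_{i,t}|\le1$ and we take $\epsilon=u=1$, truncation has no effect and the second condition of typicality always holds. Theorem~\ref{th:main} then holds for uncorrelated rewards. With heavy tails it does not.

\begin{theorem}\label{th:imp}
Let $k\ge1$ and $n\ge2$. In each of the following settings, every strategy has regret at least $c_kn^{1/(k+1)}$ on some two-armed problem with gap $1/4$ and second moments at most $1$, where $c_k>0$ depends only on $k$.
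\begin{enumerate}
\item[(a)] The rewards are $2k$-wise independent and lie in $[0,1]$, and the strategy is deterministic.
\item[(b)] The rewards are $2k$-wise independent and lie in $[0,1]$, and the $s$-th pull of arm $i$ returns $X_{i,s}$.
\item[(c)] The rewards of each arm are stationary and uncorrelated, and $k=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Arm 1 always pays $1/4$. In the first problem arm 2 always pays $0$. Let $T_2$ be its number of pulls there, and put $T=1+\lfloor2\E T_2\rfloor$. The regret is at least $(T-1)/8$, so we may assume $T\le n/2$. Also $\P(T_2\le T)\ge1/2$.

In the second problem arm 2 has mean $1/2$. There exist $T$ fair bits that are $2k$-wise independent and all vanish with probability at least $(2T)^{-k}$: take coordinates of a random word in a dual BCH code \cite{ABI86}. In case (a), place these bits at $T$ rounds that include all those in which the strategy pulls arm 2 in the first problem. In case (b), use them as the first $T$ rewards. Complete the sequence with independent fair bits.

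In case (c) let $q=1/(2T)$. With probability $1-q$, arm 2 always pays $1/2$. Otherwise its rewards are i.i.d., equal to $T$ with probability $q$ and to $0$ otherwise. This process is stationary and uncorrelated, with second moment at most $1/2$.

In each case, consider the event that arm 2 is pulled at most $T$ times and shows only zeros. Its probability is at least $(2T)^{-k}/2$ in cases (a) and (b), and at least $q(1-q)^T/2\ge(2T)^{-1}/4$ in case (c). On this event the regret is at least $n/8$. So one of the two problems has regret at least $\max\{(T-1)/8,\ n(2T)^{-k}/32\}\ge c_kn^{1/(k+1)}$.
\end{proof}

\section{Discussion and conclusions}

The logarithmic regret of heavy-tailed bandits survives when independence across rounds is weakened to a condition on pairs. The agent's own randomization supplies the exponential confidence. The rewards only need to obey Chebyshev's inequality, whose failure probabilities, of order $1/t$, add up to a logarithm. A small polynomial improvement on this rate makes the cost of dependence disappear from the leading term.

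Our results have several limitations. The constants in Theorem~\ref{th:main} are very large, and \eqref{eq:general} contains a term for each optimal arm. Both strategies use the horizon, although restarting with horizons $2^{2^k}$ removes this requirement for \eqref{eq:gap}. They also use a bound on raw moments. Some knowledge of the moments is needed even for independent rewards (see \cite{GM26}), but we do not know whether central moments suffice here. Finally, we compete with the best fixed arm. Exploiting the dependence to do better than that arm is a different problem \cite{ORAM14,GK19}.

We leave open the exact asymptotic constant under pairwise independence. The construction in Theorem~\ref{th:lower} suggests that it is strictly larger than in the independent case.

\appendix
\section{Collected rewards}\label{sec:reward}

Here we show that, when the variance is finite, the rewards actually received obey the same bound as the regret.

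\begin{lemma}
Assume \eqref{eq:moment} with $\epsilon=1$ and Assumption~\ref{ass:pair}, and suppose that the optimal arm $i^*$ is unique. Then guarded elimination satisfies
\[
\Big|n\mu^*-\E\sum_{t=1}^nX_{I_t,t}\Big|\le C\tau\sum_{i\ne i^*}\frac u{\Delta_i}\log n~.
\]
\end{lemma}
\begin{proof}
Let $P_{i,t}$ be the probability with which arm $i$ is selected in round $t$, given the past, and let $\eta_{i,t}=(X_{i,t}-\mu_i)-(X_{i^*,t}-\mu^*)$. Then
\[
n\mu^*-\E\sum_{t=1}^nX_{I_t,t}=R_n-\sum_{i\ne i^*}\E\sum_{t=1}^nP_{i,t}\eta_{i,t}~.
\]
Assumption~\ref{ass:pair} extends to $f(x)=x$ by truncation. So $S_I=\sum_{t\in I}\eta_{i,t}$ satisfies $\E S_I^2\le4\tau|I|$ for every interval $I$.

Within an epoch write $P_{i,t}=\sum_DP^D_{i,t}$, where $D$ runs over powers of two. The term $P^1_{i,t}$ is the value that $P_{i,t}$ would take if no walk requested any round. For $D>1$, the term $P^D_{i,t}$ is the change caused by the walks with $D$ windows. It is nonnegative for dormant arms and nonpositive for active ones, and it is constant on each of the $D$ windows. By \eqref{eq:rate} and \eqref{eq:capacity},
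\[
|P^D_{i,t}|\le a/D^2\qquad\text{and}\qquad\sum_D|P^D_{i,t}|\le3P_{i,t}~.
\]
On each window $I$, cut at round $n$ if necessary, we use $|S_I|\le|I|\Delta_i+S_I^2/(4|I|\Delta_i)$. This gives
\[
\E\Big|\sum_{t=1}^nP_{i,t}\eta_{i,t}\Big|\le3\Delta_i\,\E\sum_{t=1}^nP_{i,t}+\bar m\sum_DD\cdot\frac a{D^2}\cdot\frac\tau{\Delta_i}~.
\]
The sum over $i\ne i^*$ is at most $3R_n+2a\tau\bar m\sum_{i\ne i^*}1/\Delta_i$, and \eqref{eq:gap} concludes the proof.
\end{proof}

\end{document}
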